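# Sequential Correlations Can Lengthen the Context: A Sharp Logarithmic Law and a Robust Hurwitz–Radon Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated examples are usually thought to be worth less than independent ones. For in-context linear regression with linear attention, this has been made precise for Gaussian tokens coupled by a scalar kernel: the prompt acts like a shorter independent prompt. We ask whether other Gaussian correlations can make it act like a longer one, and by how much. Stationary correlations never can, but nonstationary ones can do so by an unbounded factor. With $d$ noiseless examples in dimension $d$, we prove that the effective context length is at most $d\log_2(2d)$. This bound is attained up to $O(d)$ in every dimension, and exactly when $d=8,128,2048,\dots$, where the only optimal prompts are Hurwitz–Radon orthogonal designs. The proof rests on a sharp inequality for the anticommutators of arbitrary Hermitian matrices, which we derive from the entropy production of a quantum random walk.

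## 1 Introduction

In-context learning (ICL) lets a sequence model infer a task from the examples in its prompt. Letey et al. (2026) studied how this ability changes when the examples are dependent. In their model, $\ell$ Gaussian tokens have covariance $\mathbb E[x_ax_b^\top]=K_{ab}I_d/d$, and the labels carry noise of variance $\rho$. When the query is independent of the context, linear attention performs as it would on

$$\ell_{\rm eff}=\frac{1+\rho}{k_2+\rho}\,\ell,\qquad k_2=\frac{\operatorname{Tr}(K^2)}{\ell},\tag{1}$$

independent examples. Since $k_2\ge1$, these correlations can only shorten the context.

A scalar kernel couples each feature only to itself. In a general Gaussian prompt, one feature of a token may be correlated with a different feature of another token. This raises a question: *how large can $\ell_{\rm eff}$ be among all jointly Gaussian prompts?*

The ideal prompt would have a sample covariance equal to the identity. A random orthogonal matrix has this property, but it relies on nonlinear constraints among its entries. A centred Gaussian prompt is determined by its pairwise correlations. Our question is therefore how much orthogonality pairwise correlations can enforce.

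Table 1 gives the answer at $\ell=d$, in terms of a number $k_{\rm eff}$ that replaces $k_2$ in (1). We obtain three results. First, the bound $\ell_{\rm eff}\le\ell$ extends from scalar kernels to all stationary Gaussian prompts. Second, it fails without stationarity: in the proportional limit, one layer of linear attention on a suitable Gaussian prompt matches the best predictor on the best design. Third, at $\ell=d$ the possible gain obeys a sharp logarithmic law.

| Gaussian prompt with $\ell=d$ | $k_{\rm eff}$ |
|---|---|
| Independent tokens | $1+1/d$ |
| Scalar kernel $K$ | $k_2(1+1/d)$ |
| Any stationary prompt | at least $1$ |
| Octonion prompt | $1/4$ |
| Any prompt | at least $1/\log_2(2d)$ |
| Best prompt, $d=8\cdot16^j$ | exactly $1/\log_2(2d)$ |

*Table 1: Smaller values of $k_{\rm eff}$ mean longer effective contexts.*

The main technical contribution is the matrix inequality behind the last two rows. At most $2\log_2N+1$ Hermitian unitaries of size $N$ can anticommute. We show that the same quantity, with no loss in the constant, controls how nearly *any* family of Hermitian matrices can anticommute.

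### Related Works

**Correlations in regression.** The reduced linear-attention model is analysed by Zhang et al. (2024) and Lu et al. (2025), and its correlated version by Letey et al. (2026). Atanasov et al. (2025) treat ridge regression with a kernel across samples. Li et al. (2024) show that fewer examples suffice when they are correlated with the query or with the task. Our tokens are independent of both, so the whole gain comes from correlations within the context.

**Exact anticommutation.** Hurwitz (1923) and Radon (1922) determined the largest linear spaces of square matrices that are all multiples of orthogonal matrices; see Shapiro (2000). These spaces are used as orthogonal designs in space-time coding (Tarokh et al., 1999). Our constructions use this classical object. What is new is the converse, that at $\ell=d$ no Gaussian prompt can pass the bound $2\log_2d+2$ obeyed by these spaces, however many Gaussian parameters it has.

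**Approximate anticommutation.** Dimension bounds for nearly anticommuting operators appear in Ostrev and Vidick (2018), Slofstra (2018), and Pellegrino and Raposo (2026, Theorem 4.15). Chao et al. (2017) study the related problem of overlapping qubits. The usual method compares the family with an exact representation, at a cost polynomial in the number of operators. Our inequality has no such cost and does not assume unitarity. To our knowledge, neither its optimal constant nor its optimal order was known. Two special cases are classical. For linear combinations of anticommuting unitaries it is the bound of Welch (1974). For multiples of Pauli strings it follows from the theorem of Motzkin and Straus (1965).

**Entropy and speed.** Our proof borrows an idea from random walks on groups, where entropy is bounded below in terms of speed. The function $2u\operatorname{artanh}u$ that we use appears in the sharp form of that bound (Gouëzel et al., 2015). Entropy production for quantum semigroups goes back to Spohn (1978).

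## 2 Theory and Data Setup

We write $\operatorname{Tr}$ for the trace, $\operatorname{tr}[\cdot]$ for the trace divided by the size of the matrix, $\|Y\|^2=\operatorname{tr}[Y^*Y]$, and $\{A,B\}=AB+BA$. We set $\alpha=\ell/d$.

**Gaussian prompts.** Let $X\in\mathbb R^{\ell\times d}$ have rows $x_a^\top$. We call $X$ a *Gaussian prompt* if its entries are jointly Gaussian with mean zero and

$$\mathbb E[S]=I_d,\qquad S:=\frac d\ell X^\top X .$$

Degenerate covariances are allowed. For a scalar kernel, this normalisation reads $\operatorname{Tr}K=\ell$.

The labels are $y=Xw+\varepsilon$ and $y_{\rm test}=x_{\rm test}^\top w+\varepsilon_{\rm test}$. Here $w\sim\mathcal N(0,I_d)$, $x_{\rm test}\sim\mathcal N(0,I_d/d)$, and each noise variable is $\mathcal N(0,\rho)$ with $\rho\ge0$. These variables are independent of each other and of $X$.

**Reduced linear-attention predictor.** As in Letey et al. (2026), the prediction is

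$$\hat y_{\rm test}=x_{\rm test}^\top\,\Gamma\begin{bmatrix}\frac d\ell X^\top y\\[2pt] \frac1\ell y^\top y\end{bmatrix},\qquad \Gamma\in\mathbb R^{d\times(d+1)} .$$

We study the population optimum $\mathcal E_{\rm ICL}=\min_\Gamma\mathbb E(y_{\rm test}-\hat y_{\rm test})^2$, which corresponds to unlimited pretraining sequences and tasks.

**Effective context length.** We define $k_{\rm eff}$ and $\ell_{\rm eff}$ by

$$\mathcal E_{\rm ICL}-\rho=\frac{k_{\rm eff}+\rho}{\alpha+k_{\rm eff}+\rho}=\frac{1+\rho}{\ell_{\rm eff}/d+1+\rho}.\tag{2}$$

The last expression is the high-dimensional excess error for $\ell_{\rm eff}$ independent examples. Thus $\ell_{\rm eff}=\frac{1+\rho}{k_{\rm eff}+\rho}\ell$. For a scalar kernel, $k_{\rm eff}=k_2(1+1/d)$, which recovers (1) as $d\to\infty$ (Appendix A).

**Hurwitz–Radon prompts.** Write $d=2^{4a+b}m$ with $m$ odd and $0\le b\le3$, and set $\nu(d)=8a+2^b$. The Hurwitz–Radon theorem states that real $d\times d$ matrices $J_1,\dots,J_r$ with

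$$J_i^\top J_j+J_j^\top J_i=2\delta_{ij}I_d$$

exist if and only if $r\le\nu(d)$. Note that $\nu(2^n)\ge2n$, and that $\nu(d)\le2\log_2(2d)$ with equality exactly when $d=8\cdot16^j$.

For independent standard Gaussians $g_i$, we call $Y=r^{-1/2}\sum_ig_iJ_i$ a *Hurwitz–Radon prompt of order $r$*. It satisfies

$$Y^\top Y=YY^\top=\sigma^2I_d,\qquad \sigma^2=\frac{|g|^2}{r},\qquad \mathbb E\sigma^2=1,\qquad\mathbb E\sigma^4=1+\frac2r,\tag{3}$$

and therefore has $k_{\rm eff}=2/r$ by Lemma 1 in Appendix A.

## 3 When correlations lengthen the context

Let $C$ be the block matrix with blocks $C_{ab}=d\,\mathbb E[x_ax_b^\top]$. Its partial transpose $C^{\rm pt}$ has blocks $C^{\rm pt}_{ab}=C_{ba}$. This matrix explains why scalar kernels can only hurt.

> **Proposition 1 (Stationary prompts are never longer).** If $C^{\rm pt}\succeq0$, then $k_{\rm eff}\ge1$ and $\ell_{\rm eff}\le\ell$. This holds whenever $C_{ab}$ depends only on $a-b$. It also holds whenever $C=\sum_jK_j\otimes\Sigma_j$ with real positive semidefinite factors.

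The hypothesis is the separability test of Peres (1996). In that language, a prompt can lengthen the context only if its covariance entangles position with feature.

Such prompts can resemble independent ones closely. Let $d=\ell=8m$, with $m$ a power of two, and let $F$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Take independent $8\times8$ Hurwitz–Radon prompts $Y_1,\dots,Y_m$ of order $8$, which come from octonion multiplication, and set

$$X=(F\otimes I_8)\operatorname{diag}(Y_1,\dots,Y_m).$$

Each row of $Y_j$ has law $\mathcal N(0,I_8/8)$, because the eight vectors $J_i^\top e_a$ are orthonormal. So every token has law $\mathcal N(0,I_d/d)$, and $\mathbb E[x_a^\top x_b]=\delta_{ab}$. A scalar kernel fitted to this prompt would be the identity. Yet (3) gives $k_{\rm eff}=1/4$.

Larger blocks do better, although individual tokens are then no longer isotropic. Concatenating independent Hurwitz–Radon prompts of order $\nu(d)$ gives $k_{\rm eff}=2/\nu(d)$ for every integer $\alpha$. Consider the sizes $d=32$, $\ell=128$, $\rho=0.01$ used by Letey et al. (2026). There (2) gives $\ell_{\rm eff}\approx616$, and the excess error falls from $0.207$ for independent tokens to $0.050$.

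> **Proposition 2 (The best prompt in the proportional limit).** Let $k_*(\ell,d)$ be the infimum of $k_{\rm eff}$ over Gaussian prompts. As $d\to\infty$ with $\alpha$ in a compact subset of $(0,\infty)$,
> $$(1-\alpha)_+\le k_*(\ell,d)\le(1-\alpha)_++O(1/\log d).$$
> Moreover, the error (2) with $k_{\rm eff}=(1-\alpha)_+$ is a lower bound for every predictor and every law of $X$ with $\mathbb E\operatorname{Tr}(X^\top X)=\ell$, Gaussian or not.

Both propositions are proved in Appendix D.

## 4 The maximal effective context length

For noiseless labels, Proposition 2 shows that the best ratio $\ell_{\rm eff}/\ell$ tends to $1/(1-\alpha)$ when $\alpha<1$ and diverges when $\alpha\ge1$. Our main result determines the divergence at the threshold.

> **Theorem 1 (Maximal effective context length).** Every Gaussian prompt with $\ell=d$ satisfies
> $$k_{\rm eff}\ge\frac1{\log_2(2d)},\qquad\text{that is,}\qquad \ell_{\rm eff}\le\frac{(1+\rho)\,d}{\rho+1/\log_2(2d)} .$$
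> Equality holds if and only if $d=8\cdot16^j$ for some $j\ge0$ and $X$ has the law of a Hurwitz–Radon prompt of order $\nu(d)$. For general $d$, $1/k_*(d,d)=\log_2d+O(1)$.

For example, $8$ noiseless examples in dimension $8$ are worth at most $32$ independent ones, and $128$ examples in dimension $128$ are worth at most $1024$. Both values are attained.

The Hurwitz–Radon theorem does not imply this bound. A general prompt is $\sum_ig_iM_i$ with up to $d^2$ coefficient matrices, and these need not satisfy any algebraic relation. One might hope to lower the error by using many nearly compatible matrices in place of a few exactly compatible ones. The following inequality limits all such trades.

> **Theorem 2 (Robust Hurwitz–Radon inequality).** For any Hermitian $N\times N$ matrices $A_1,\dots,A_r$,
> $$\sum_{i,j=1}^r\|\{A_i,A_j\}\|^2\ \ge\ \frac{4}{2\log_2N+1}\Big(\sum_{i=1}^r\|A_i\|^2\Big)^2.\tag{4}$$

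In particular, suppose that the $A_i$ are also unitary, and that $\|\{A_i,A_j\}\|^2$ has average $\delta^2$ over pairs $i\ne j$. Then

$$2\log_2N+1\ \ge\ \frac{r}{1+(r-1)\delta^2/4}.\tag{5}$$

So the bound $N\ge2^{(1/2-o(1))r}$ for exactly anticommuting unitaries survives whenever $\delta=o(r^{-1/2})$.

Both inequalities are attained for every $N=2^n$ and every $r\ge2n+1$. Take anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_{2n+1}$ and a unit-norm tight frame $v_1,\dots,v_r$ of $\mathbb R^{2n+1}$. The matrices $A_i=\sum_kv_{ik}\gamma_k$ satisfy $\{A_i,A_j\}=2\langle v_i,v_j\rangle I$, and $\sum_{i,j}\langle v_i,v_j\rangle^2=r^2/(2n+1)$.

The proof is guided by the exact case. Products of $r$ anticommuting unitaries form, up to sign, a hypercube. Multiplication by random generators is then a random walk whose entropy grows to $r$ bits. We run the corresponding quantum walk for arbitrary $A_i$. The left side of (4) limits how quickly one correlation function of this walk can decay, and while that correlation survives the walk must produce entropy. The total entropy is at most the logarithm of the dimension. Appendix B gives the argument, and Appendix C deduces Theorem 1.

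## 5 Conclusion

Shortening of the context is a property of stationary or separable correlations, and it does not extend to Gaussian correlations in general. Coupling different features at different positions can cancel the sampling fluctuations that limit linear attention. At $\ell=d$ with noiseless labels, the largest gain is a factor $\log_2d+O(1)$.

Our results concern the reduced model at its population optimum, with an independent query. For fixed $\alpha\ne1$ we determine the limit of the optimal error, but not the optimal rate of convergence. That rate is tied to the rectangular version of Hurwitz's problem. We also leave open the largest gain when each individual token is required to be isotropic.

## A Population loss

**Lemma 1.** *Let $B=\mathbb E[S^2]+(\rho/\alpha)I_d$. Then $\mathcal E_{\rm ICL}=\rho+1-\operatorname{tr}[B^{-1}]$, or equivalently*

$$1+\frac{k_{\rm eff}+\rho}{\alpha}=\frac1{\operatorname{tr}[B^{-1}]}.\tag{6}$$

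*In particular, $k_{\rm eff}\le\alpha(\mathbb E\operatorname{tr}[S^2]-1)$, with equality if $\mathbb E[S^2]$ is a multiple of the identity.*

*Proof.* Write $\Gamma=[\Gamma_0\ \ v]$ and $u=\frac d\ell X^\top y=Sw+\alpha^{-1}X^\top\varepsilon$. Averaging over the query and its noise gives the loss

$$\rho+\frac1d\,\mathbb E\Big|w-\Gamma_0u-v\,\frac{y^\top y}{\ell}\Big|^2 .$$

Under $(w,\varepsilon)\mapsto(-w,-\varepsilon)$, the vector $w-\Gamma_0u$ changes sign and $y^\top y$ does not. The cross term therefore vanishes, and $v=0$ is optimal.

Since $\mathbb E[uw^\top]=I_d$ and $\mathbb E[uu^\top]=B\succeq I_d$, the loss becomes

$$\rho+1-2\operatorname{tr}[\Gamma_0]+\operatorname{tr}[\Gamma_0B\Gamma_0^\top].$$

It is minimised at $\Gamma_0=B^{-1}$. The last claim follows from $\operatorname{tr}[B^{-1}]\ge1/\operatorname{tr}[B]$. ∎

For a scalar kernel, Wick's formula gives $\mathbb E[S^2]=\big(1+(d+1)k_2/\ell\big)I_d$, so $k_{\rm eff}=k_2(1+1/d)$.

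For lower bounds, we absorb the learned matrix $\Gamma_0$ into the prompt.

**Lemma 2.** *Let $\Lambda=B^{-1}$ and $\tilde S=\Lambda^{1/2}S\Lambda^{1/2}$. Then*

$$1+\frac{k_{\rm eff}}\alpha\ \ge\ \frac{\mathbb E\operatorname{tr}[\tilde S^2]}{(\mathbb E\operatorname{tr}[\tilde S])^2}.$$

*Proof.* Put $\gamma=\operatorname{tr}[\Lambda]=\mathbb E\operatorname{tr}[\tilde S]$. Every real square matrix $W$ satisfies $\operatorname{tr}[WW^\top]\ge\operatorname{tr}[W^2]$. Taking $W=\Lambda S$ gives

$$\gamma=\operatorname{tr}[\Lambda B\Lambda]=\mathbb E\operatorname{tr}[\Lambda S^2\Lambda]+\frac\rho\alpha\operatorname{tr}[\Lambda^2]\ \ge\ \mathbb E\operatorname{tr}[\tilde S^2]+\frac\rho\alpha\gamma^2 .$$

Divide by $\gamma^2$ and use (6). ∎

## B Proof of Theorem 2

We prove a more precise statement, which also yields Theorem 1.

**Proposition 3.** *Let $A_1,\dots,A_r$ be Hermitian matrices with $\sum_i\|A_i\|^2=1$. Suppose that a Hermitian unitary $\Theta$ anticommutes with every $A_i$. Let $D$ be the dimension of the complex unital algebra $\mathcal H$ generated by the $A_i$. Then*

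$$\eta:=\frac12\sum_{i,j}\|\{A_i,A_j\}\|^2\ \ge\ \frac2{\log_2D}.$$

*If equality holds, then after a real orthogonal change of the index $i$ and deletion of zero matrices, the family has $2/\eta$ members and satisfies $\{A_i,A_j\}=\eta\,\delta_{ij}I$.*

To obtain Theorem 2, normalise the family and replace each $A_i$ by $A_i\oplus(-A_i)$. This changes none of the norms. The matrix $\Theta$ that swaps the two summands anticommutes with the new family. The generated algebra is block diagonal, so $D\le2N^2$, and (4) follows.

*Proof of Proposition 3.* Note that $\eta\ge2\sum_i\operatorname{tr}[A_i^4]>0$.

**Operators on the algebra.** Give $\mathcal H$ the inner product $\langle Y,Y'\rangle=\operatorname{tr}[Y^*Y']$, so that $I$ is a unit vector. For $Y\in\mathcal H$, let $L_Y$ denote left multiplication by $Y$. Define

$$L_i=L_{A_i},\qquad R_iY=YA_i,\qquad PY=\Theta Y\Theta,\qquad Q_i=R_iP .$$

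The map $P$ multiplies a word of length $n$ in the generators by $(-1)^n$, so it preserves $\mathcal H$. The operators $L_i$, $R_i$ and $P$ are self-adjoint. Left and right multiplications commute, while $P$ anticommutes with every $L_i$ and $R_i$. Hence

$$L_jQ_i=-Q_iL_j,\qquad Q_i^*Q_i=Q_iQ_i^*=R_i^2\qquad\text{for all }i,j.\tag{7}$$

These relations are exact, whether or not the $A_i$ nearly anticommute.

**The walk.** For an operator $\omega$ on $\mathcal H$, set

$$\mathcal D\omega=-\frac12\sum_j[L_j,[L_j,\omega]]=\sum_jL_j\omega L_j-\frac12\{V,\omega\},\qquad V=\sum_jL_j^2 .$$

Let $\omega_t=e^{t\mathcal D}\big(|I\rangle\langle I|\big)$. Since $\operatorname{Tr}(\mathcal D\omega)=0$, we have $\operatorname{Tr}\omega_t=1$.

We claim that $\omega_t$ is positive definite for $t>0$. Duhamel's expansion writes $\omega_t$ as a sum over $n\ge0$ and $j_1,\dots,j_n$ of the integrals of $|\psi\rangle\langle\psi|$ over $0\le t_1\le\dots\le t_n\le t$, where

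$$\psi=e^{-(t-t_n)V/2}L_{j_n}\cdots e^{-(t_2-t_1)V/2}L_{j_1}e^{-t_1V/2}I .$$

So $\omega_t\succeq0$, and by continuity any vector in its kernel is orthogonal to every such $\psi$. Setting $t_1=\dots=t_n=0$ gives the vectors $e^{-tV/2}(A_{j_n}\cdots A_{j_1})$. These span $\mathcal H$, which proves the claim.

**Two conserved quantities.** By cyclicity of the trace, every operator $O$ on $\mathcal H$ satisfies

$$\operatorname{Tr}(\omega_tO)=\langle I,(e^{t\mathcal D}O)I\rangle .$$

We have $\mathcal D(R_i^2)=0$. We also have $\mathcal D(L_Y)=L_{Y'}$, where $Y'=-\frac12\sum_j[A_j,[A_j,Y]]$ has trace zero. Since $\langle I,L_YI\rangle=\operatorname{tr}[Y]$, it follows that for all $t$,

$$\sum_i\operatorname{Tr}(\omega_tL_i^2)=\sum_i\operatorname{Tr}(\omega_tR_i^2)=\sum_i\operatorname{tr}[A_i^2]=1.\tag{8}$$

**A slowly decaying correlation.** Define

$$c(t)=\sum_i\operatorname{Tr}(\omega_tL_iQ_i).$$

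By (7), $[L_j,L_YQ_i]=L_{\{A_j,Y\}}Q_i$. Therefore

$$\mathcal D(L_YQ_i)=-L_{\mathcal TY}\,Q_i,\qquad \mathcal TY:=\frac12\sum_j\{A_j,\{A_j,Y\}\}.$$

The operator $\mathcal T=\frac12\sum_j(L_j+R_j)^2$ is self-adjoint, and $\sum_i\langle A_i,\mathcal TA_i\rangle=\eta$. Using $\langle I,L_YQ_iI\rangle=\langle A_i,Y\rangle$, we obtain

$$c(t)=\sum_i\langle A_i,e^{-t\mathcal T}A_i\rangle\ \ge\ e^{-\eta t}.\tag{9}$$

The last step is Jensen's inequality. Indeed, the spectral measures of $\mathcal T$ at the vectors $A_i$ sum to a probability measure with mean $\eta$.

**Entropy production.** Let $h(t)=-\operatorname{Tr}(\omega_t\ln\omega_t)$. This function is continuous for $t\ge0$ and smooth for $t>0$. It satisfies $h(0)=0$ and $h(t)\le\ln D$.

Fix $t>0$ and work in an orthonormal eigenbasis of $\omega_t$, with eigenvalues $p_a>0$. Put

$$u_{ab}=\frac{p_a-p_b}{p_a+p_b},\qquad \mu(i,a,b)=\frac{p_a+p_b}{2}\,|(L_i)_{ab}|^2 .$$

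By (8), $\mu$ is a probability distribution. Since $\ln(p_a/p_b)=2\operatorname{artanh}u_{ab}$,

$$h'(t)=-\operatorname{Tr}\big((\mathcal D\omega_t)\ln\omega_t\big)=\frac12\sum_{i,a,b}|(L_i)_{ab}|^2(p_a-p_b)\ln\frac{p_a}{p_b}=\mathbb E_\mu[\,2u\operatorname{artanh}u\,].\tag{10}$$

On the other hand, (7) gives $L_iQ_i=\frac12[L_i,Q_i]$, so

$$c(t)=\sum_{i,a,b}\frac{p_a+p_b}{2}\,u_{ab}\,(L_i)_{ab}(Q_i)_{ba}.$$

By (7) and (8), $\sum_{i,a,b}\frac{p_a+p_b}2|(Q_i)_{ba}|^2=1$. The Cauchy–Schwarz inequality now gives

$$c(t)^2\le\mathbb E_\mu[u^2].\tag{11}$$

The function $2u\operatorname{artanh}u=2\sum_{n\ge1}u^{2n}/(2n-1)$ is convex and increasing in $u^2$. Jensen's inequality and (9)–(11) therefore yield

$$h'(t)\ \ge\ 2e^{-\eta t}\operatorname{artanh}(e^{-\eta t}).\tag{12}$$

Integrating over $t>0$,

$$\ln D\ \ge\ \frac2\eta\int_0^1\operatorname{artanh}u\,du=\frac{2\ln2}{\eta}.$$

This is the claimed inequality.

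**The case of equality.** A real orthogonal change of the index $i$ preserves $\eta$, $\mathcal H$ and $\mathcal D$. The Gram matrix $\langle A_i,A_j\rangle$ is real and symmetric. We may therefore assume that the $A_i$ are nonzero and mutually orthogonal. Let $q_i=\|A_i\|^2$ and $H(q)=-\sum_iq_i\ln q_i$.

If $\eta=2/\log_2D$, then (12) is an equality for every $t>0$. Integrating it near zero gives

$$h(t)=t\ln(1/t)+t+t\ln(2/\eta)+o(t).$$

We compare this with a direct expansion. With $\Sigma=\sum_iA_i^2$,

$$\omega_t=\big|I-\tfrac t2\Sigma\big\rangle\big\langle I-\tfrac t2\Sigma\big|+t\sum_i|A_i\rangle\langle A_i|+O(t^2).$$

The vector $I-\frac t2\Sigma$ is orthogonal to every $A_i$, since they lie in different eigenspaces of $P$. Up to errors $O(t^2)$, the eigenvalues of $\omega_t$ are thus $1-t$, the numbers $tq_i$, and zeros. Hence

$$h(t)=t\ln(1/t)+t+tH(q)+o(t),$$

and $H(q)=\ln(2/\eta)$. It follows that

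$$\eta\ \ge\ 2\sum_i\operatorname{tr}[A_i^4]\ \ge\ 2\sum_iq_i^2\ \ge\ 2e^{-H(q)}=\eta .$$

All three inequalities must be equalities. The first gives $\{A_i,A_j\}=0$ for $i\ne j$. The second gives $A_i^2=q_iI$. The third gives $q_i=\eta/2$ for all $i$. ∎

## C Proof of Theorem 1

**Lemma 3.** *Let $M$ be a nonzero real $d\times d$ random matrix with centred, jointly Gaussian entries. Then*

$$\mathbb E\operatorname{tr}[(M^\top M)^2]\ \ge\ \Big(1+\frac1{\log_2(2d)}\Big)\big(\mathbb E\operatorname{tr}[M^\top M]\big)^2 .$$

*If equality holds, then $M$ has the law of a constant multiple of a Hurwitz–Radon prompt of order $2\log_2(2d)$.*

*Proof.* Scale $M$ so that $\mathbb E\operatorname{tr}[M^\top M]=1$, and write $M=\sum_ig_iM_i$ with independent standard Gaussians $g_i$. Set

$$A_i=\begin{bmatrix}0&M_i\\M_i^\top&0\end{bmatrix},\qquad\Theta=\begin{bmatrix}I_d&0\\0&-I_d\end{bmatrix},\qquad A=\sum_ig_iA_i .$$

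Because $M$ is square, $\operatorname{tr}[A^{2p}]=\operatorname{tr}[(M^\top M)^p]$ for $p=1,2$. In particular, $\Sigma=\sum_iA_i^2$ has $\operatorname{tr}[\Sigma]=1$. Wick's formula gives

$$\mathbb E\operatorname{tr}[A^4]=\sum_{i,j}\big(2\operatorname{tr}[A_i^2A_j^2]+\operatorname{tr}[A_iA_jA_iA_j]\big)=\operatorname{tr}[\Sigma^2]+\eta\ \ge\ 1+\eta .$$

Proposition 3 applies with $D\le(2d)^2$, and gives $\eta\ge1/\log_2(2d)$.

If equality holds in the lemma, it holds in Proposition 3. An orthogonal change of the index $i$ does not alter the law of $M$. After such a change, there are $2/\eta=2\log_2(2d)$ nonzero matrices $M_i$, and $M_i^\top M_j+M_j^\top M_i=\eta\,\delta_{ij}I_d$. ∎

**The bound.** At $\ell=d$, the matrix in Lemma 2 is $\tilde S=M^\top M$ with $M=X\Lambda^{1/2}$. Since $\Lambda$ is deterministic, $M$ is Gaussian. Lemmas 2 and 3 give $k_{\rm eff}\ge1/\log_2(2d)$.

**Equality.** If equality holds, then $M$ is a multiple of a Hurwitz–Radon prompt of order $2\log_2(2d)$. In that case $\Lambda=\mathbb E[M^\top M]$ is a multiple of the identity, so $X$ is itself such a prompt. The Hurwitz–Radon theorem then forces $\nu(d)=2\log_2(2d)$, that is, $d=8\cdot16^j$. Conversely, in these dimensions a prompt of order $\nu(d)$ has $k_{\rm eff}=2/\nu(d)=1/\log_2(2d)$.

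**General dimensions.** Write $d=\sum_{j\in\mathcal J}2^j$ in binary and let $n=\lfloor\log_2d\rfloor$. Let $X$ be the direct sum of independent Hurwitz–Radon prompts of sizes $2^j$ and orders $\nu(2^j)$, for $j\in\mathcal J$. By Lemma 1 and (3),

$$k_{\rm eff}\le\sum_{j\in\mathcal J}\frac{2^j}{d}\cdot\frac{2}{\nu(2^j)} .$$

The weights $2^j/d$ sum to one and are at most $2^{j-n}$. The terms with $j<n/2$ contribute $O(2^{-n/2})$. For $j\ge n/2$,

$$\frac2{\nu(2^j)}\le\frac1j\le\frac1n+\frac{2(n-j)}{n^2}.$$

Thus $k_{\rm eff}\le1/n+O(n^{-2})$. Together with the lower bound, this gives $1/k_*(d,d)=\log_2d+O(1)$. ∎

## D Proofs of Propositions 1 and 2

### D.1 Stationary and separable prompts

Let $\Lambda$, $\tilde S$ and $\gamma$ be as in Lemma 2, and set $\tilde C_{ab}=\Lambda^{1/2}C_{ab}\Lambda^{1/2}$. Then $\sum_a\tilde C_{aa}=\ell\Lambda$. Wick's formula gives

$$\mathbb E\operatorname{Tr}(\tilde S^2)=\operatorname{Tr}(\Lambda^2)+\frac1{\ell^2}\sum_{a,b}(\operatorname{Tr}\tilde C_{ab})^2+\frac1{\ell^2}\sum_{a,b}\operatorname{Tr}(\tilde C_{ab}^2).$$

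The first term is at least $d\gamma^2$. The second is at least $d^2\gamma^2/\ell$, by keeping the terms with $a=b$ and applying Cauchy–Schwarz. The third equals $\ell^{-2}\operatorname{Tr}(\tilde C\tilde C^{\rm pt})$. It is nonnegative, because $\tilde C$ and $\tilde C^{\rm pt}$ are congruent to $C\succeq0$ and $C^{\rm pt}\succeq0$.

Hence $\mathbb E\operatorname{tr}[\tilde S^2]\ge(1+1/\alpha)\gamma^2$, and Lemma 2 gives $k_{\rm eff}\ge1$.

If $C_{ab}$ depends only on $a-b$, then $C_{ba}=C_{\ell+1-a,\,\ell+1-b}$. So $C^{\rm pt}$ is $d$ times the covariance of the reversed prompt, and is positive semidefinite. If $C=\sum_jK_j\otimes\Sigma_j$ with symmetric $K_j$, then $C^{\rm pt}=C$. ∎

### D.2 The proportional limit

**Lower bound.** Let $X$ have any law with $\mathbb E\operatorname{Tr}(X^\top X)=\ell$, and first suppose that $\rho>0$. Given $X$ and $y$, the task $w$ has posterior covariance $(I_d+X^\top X/\rho)^{-1}$. Every predictor therefore has excess error at least $\mathbb E\operatorname{tr}[(I_d+X^\top X/\rho)^{-1}]$.

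Put $\beta=\min(1,\alpha)$. The largest $\beta d$ eigenvalues of $X^\top X$ have expected average $\alpha/\beta$, and the others vanish. By Jensen's inequality, the excess error is at least

$$1-\beta+\frac{\beta}{1+\alpha/(\beta\rho)}=\frac{(1-\alpha)_++\rho}{\alpha+(1-\alpha)_++\rho}.$$

For $\rho=0$, the posterior covariance is the projection onto $\ker X$, and the same bound holds. Comparing with (2) gives $k_{\rm eff}\ge(1-\alpha)_+$.

**Construction.** Choose a power of two $b$ with $\sqrt d\le b<2\sqrt d$, and let $r=\nu(b)\ge\log_2d$. Write $\ell=m'b+\ell_0$ and $d=mb+d_0$, with $1\le\ell_0,d_0\le b$. Put $\beta'=\min(1,m'/m)$, so that $\beta'=\beta+O(d^{-1/2})$.

Every real symmetric matrix is orthogonally similar to one with constant diagonal. Hence there is an $m\times m$ orthogonal projection $\Pi$ of rank $\min(m,m')$ whose diagonal entries all equal $\beta'$. Choose $F\in\mathbb R^{m'\times m}$ with $F^\top F=\Pi/\beta'$.

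Let $Y_1,\dots,Y_m$ be independent $b\times b$ Hurwitz–Radon prompts of order $r$. Let $G$ be an independent $\ell_0\times d_0$ matrix with i.i.d. standard Gaussian entries. Define

$$X=\sqrt\alpha\,\Big[(F\otimes I_b)\operatorname{diag}(Y_1,\dots,Y_m)\ \oplus\ \ell_0^{-1/2}G\Big].$$

On the first $mb$ coordinates, $S$ has blocks $\Pi_{jk}Y_j^\top Y_k/\beta'$. On the remaining coordinates it equals $G^\top G/\ell_0$. So $\mathbb E[S]=I_d$, and $X$ is a Gaussian prompt.

On the first $mb$ coordinates, the off-diagonal blocks of $\mathbb E[S^2]$ vanish by the symmetry $Y_j\mapsto-Y_j$. By (3) and $\sum_k\Pi_{jk}^2=\beta'$, each diagonal block equals

$$\frac1{\beta'^2}\sum_k\Pi_{jk}^2\,\mathbb E[\sigma_j^2\sigma_k^2]\,I_b=\Big(\frac1{\beta'}+\frac2r\Big)I_b .$$

The remaining coordinates make a nonnegative contribution to $\operatorname{tr}[B^{-1}]$. Equation (6) now gives

$$1+\frac{k_{\rm eff}+\rho}\alpha\ \le\ \frac d{mb}\Big(\frac1{\beta'}+\frac2r+\frac\rho\alpha\Big)=\frac1\beta+\frac\rho\alpha+O\Big(\frac1{\log d}\Big).$$

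Since $\alpha(1/\beta-1)=(1-\alpha)_+$, this proves the upper bound. ∎
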